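\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Topology in Cycle Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any two data manifolds of dimension $d$ can be translated into each other by almost mutually inverse neural networks, once a fraction $\delta$ of the data is discarded. We ask what this costs: how large must the Lipschitz constant $L$ of the networks be? We prove that $L\asymp\delta^{-1/d}$ always suffices, at every accuracy, and that this order cannot be improved unless the manifolds are homotopy equivalent. If the networks must also match the data distributions, the exponent depends on the topology. A difference in the $j$-th Betti numbers, $1\le j\le d/2$, forces the CycleGAN objective to be at least of order $L^{-(2j+1-j/(d-j))}$. We show that this exponent is attained for every $d$ and $j$.
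\end{abstract}

\section{Introduction}
A cycle generative model \citep{zhu} learns a map from one data manifold to another together with its inverse. A generator with a spherical latent space, trained along with an encoder, is a special case. Such a pair of maps cannot exist when the manifolds have different topology. \citet{ko} showed that the obstruction disappears after a set of arbitrarily small measure $\delta$ is removed from each manifold. Their theorem gives no control on the networks, and they conjectured that the size of a generative network should be related to the geometry and topology of the data.

We establish such a relation, measuring size by the Lipschitz constant $L$. This quantity is controlled by spectral normalization, and it bounds the depth from below: a network with $K$-Lipschitz layers needs at least $\log_K L$ of them. The answer depends on what it means to reproduce the data.

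Suppose first that only the manifolds have to be reproduced, in the Hausdorff distance, as in \citet{ko}. Cutting a manifold along a hypersurface and moving the two sides apart discards a strip of width $1/L$. We show that one can always do far better and discard only $\delta\asymp L^{-d}$, the volume of a single ball of radius $1/L$. We also prove a matching rigidity theorem: an exact model that discards less than a small multiple of $L^{-d}$ yields a homotopy equivalence. Thus all pairs of different homotopy types obey the same law $L\asymp\delta^{-1/d}$.

Now suppose that the distributions have to be reproduced as well, as the adversarial loss demands. We show that a difference between the Betti numbers in degree $j\le d/2$ forces an error of order at least $L^{-\alpha_j}$, where
\begin{equation}\label{eq:alpha}
\alpha_j=2j+1-\frac{j}{d-j}.
\end{equation}
This is the exact order whenever the manifolds differ by handles $S^i\times S^{d-i}$ and $j$ is the lowest degree affected. For instance, the best CycleGAN objective between $S^1\times S^2$ and $S^3$ is of order $L^{-5/2}$. In high dimensions the two notions of universality are far apart. A torus and a sphere can be matched as sets with $L\asymp\delta^{-1/d}$, but matching them as distributions requires $L\gtrsim\delta^{-1/3}$.

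\section{Related work}
The closest result is the universality theorem for cycle models of \citet{ko}. An analogous theorem for autoencoders was proved by \citet{ks24,ks25}. Neither provides a rate. \citet{moriakov} describe the zeros of the CycleGAN loss as isomorphisms of measure spaces. \citet{sun} obtain approximation rates for CycleGAN on cubes, where there is no topological obstruction.

\citet{cornish} proved that the bi-Lipschitz constants of normalizing flows must diverge when the supports are not homeomorphic. Quantitative lower bounds are known for separated modes and for regions of very high or low density \citep{tanielian,verine,salmona}. We are not aware of earlier sharp rates for cycle models between connected manifolds of different topology. Our questions are close in spirit to quantitative topology, see \citet{bgm}.

Several ideas in the proofs come from elsewhere. \citet{chu} observed that trained CycleGANs hide information in small perturbations, and our first construction does this deliberately. It stores labels in digits, as in quantization index modulation \citep{chen}. Restricting a map to a generic skeleton is a standard device for Sobolev maps \citep{white,hanglin}. The duality argument in Section~\ref{sec:rigid} is familiar from surgery theory \citep{wall}. In Section~\ref{sec:dist} we use the triangular rearrangement of \citet{knothe}.

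\section{Notation and assumptions}
The data manifolds $\M$ and $\N$ are smooth, compact, connected, orientable and without boundary. They have the same dimension $d\ge2$ and lie in the interior of $I_n=[-1,1]^n$. They carry probability measures $\mu$ and $\nu$ with smooth positive densities, which we also view as measures on $\R^n$. We write $[A]_\eps$ for the closed $\eps$-neighborhood of $A$ and $d_H$ for the Hausdorff distance. Betti numbers $b_j$ are taken over $\mathbb{F}_p$ for an arbitrary fixed prime $p$. Large $p$ gives the rational Betti numbers.

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on the manifolds and the measures, but not on $L$, $\eps$ or $\delta$. We always take $L\ge1$.

\begin{definition}[Cycle model]
An \emph{$(\eps,\delta)$-model with constant $L$} is a pair of $L$-Lipschitz maps $f,g:\R^n\to\R^n$ for which there are compact sets $\M_\delta\subset\M$ and $\N_\delta\subset\N$ such that
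\begin{itemize}
\item $\mu(\M\setminus\M_\delta)\le\delta$ and $\nu(\N\setminus\N_\delta)\le\delta$;
\item $d_H(f(\M_\delta),\N_\delta)\le\eps$ and $d_H(g(\N_\delta),\M_\delta)\le\eps$;
\item $|g\circ f-\id|\le\eps$ on $\M_\delta$ and $|f\circ g-\id|\le\eps$ on $\N_\delta$.
\end{itemize}
The model is \emph{distribution matching} if, in addition, for all closed $A\subset\R^n$,
\[
\mu(f^{-1}A)\le\nu([A]_\eps)+\delta,\qquad \nu(g^{-1}A)\le\mu([A]_\eps)+\delta .
\]
\end{definition}
The three listed conditions are those of \citet{ko}. For $\eps=0$ they say that $f:\M_\delta\to\N_\delta$ is an $L$-bi-Lipschitz bijection with inverse $g$. Inputs of networks are clipped to $I_n$, so their Lipschitz constants are measured on this cube.

\section{Background}
We collect the classical results that we use.

\subsection{Extension and approximation}\label{sec:nets}
By the theorem of \citet{kirszbraun}, an $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$. To build a $(0,\delta)$-model it therefore suffices to build the bijection $\M_\delta\to\N_\delta$.

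\begin{theorem}[\citealp{hornik}]
Networks with one hidden layer and a bounded, nonconstant $C^1$ activation are dense in $C^1(I_n)$.
\end{theorem}
We fix such an activation. Mollifying $f$ and $g$ and then approximating them turns a $(0,\delta)$-model with constant $L$ into an $(\eps,\delta)$-model \emph{of neural networks} with constant $2L$, for every $\eps>0$. Distribution matching is preserved.

\subsection{Projections, discs and volume forms}
Fix $r_0\in(0,1)$ such that the nearest point projections $\pi_\M$ and $\pi_\N$ are smooth $2$-Lipschitz submersions on $[\M]_{r_0}$ and $[\N]_{r_0}$. Two maps into $\M$ at distance at most $r_0$ are homotopic, and likewise for $\N$. Throughout, $\eta=r_0/12$.

The \emph{disc theorem} \citep{palais} says that two equally oriented smooth embeddings of the closed $d$-disc into a connected oriented $d$-manifold differ by a diffeomorphism of the manifold. The theorem of \citet{moser} says that two volume forms of equal total volume on a closed connected manifold differ by a diffeomorphism, which can be chosen to depend continuously on the forms in the $C^\infty$ topology.

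\subsection{Isoperimetric inequality}
Fix smooth triangulations of $\M$ and $\N$, and let $\M^{(j)}$ denote the $j$-skeleton. Edgewise subdivision gives triangulations $T_h$ of $\N$ with mesh $\asymp h$ and, up to scale, finitely many shapes of simplices.

\begin{theorem}[Isoperimetric inequality]\label{thm:iso}
Let $j\ge1$ and $k=d-j\ge2$. Suppose that a $(j+1)$-cocycle on $T_h$ with coefficients in $\mathbb{F}_p$ is nonzero on $Z\le ch^{1-k}$ simplices. Then it is the coboundary of a cochain which is nonzero on at most $CZ^{k/(k-1)}$ simplices.
\end{theorem}
This is the Poincar\'e dual of the usual statement \citep{ff,fleming,gromov}. The cocycle is a $(k-1)$-cycle of the dual cell decomposition, of small mass $V\asymp Zh^{k-1}$. Such a cycle bounds a chain of mass $\lesssim V^{k/(k-1)}$, and the deformation theorem moves this chain into the dual $k$-skeleton.

\section{Quantitative Universality Theorem}\label{sec:upper}
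Our plan is to store the topology of each manifold in a tiny ball of the other. We first need to encode almost all of $\M$ in $\R^d$. The encoder below records the simplex containing a point in the digits of \emph{each} of the $d$ output coordinates. Continuity forces a coordinate to lose this record occasionally, but this is harmless while a majority of the coordinates keep it.

\begin{lemma}\label{lem:code}
There are a closed disc $D\subset\M$ and a diffeomorphism $E_0:D\to\{e\in\R^d:|e|\le2\}$ with the following property. For all large $\Lambda$ there are a compact set $G$ with $D\subset G\subset\M$ and an extension $E:G\to\R^d$ of $E_0$ such that
\[
\mu(\M\setminus G)\lesssim\Lambda^{-d/2},\qquad |E|\lesssim1,\qquad |x-y|\lesssim|E(x)-E(y)|\lesssim\Lambda|x-y| .
\]
\end{lemma}
\begin{proof}
After barycentric subdivision, the vertices $1,\dots,q$ of the triangulation have colors $0,\dots,d$, with distinct colors in each simplex. Identify a point $x$ with its vector $(x_v)$ of barycentric weights. The $\ell^1$ distance $\|x-y\|$ is comparable to the distance in $\R^n$. Let $t_i(x)$ be the weight of color $i$, and let $t=(t_0,\dots,t_d)$. Then
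\begin{equation}\label{eq:l1}
\|x-y\|=\|t(x)-t(y)\|+2\sum\nolimits'_i\min\{t_i(x),t_i(y)\},
\end{equation}
where the sum is over the colors in which $x$ and $y$ use different vertices.

\paragraph{The code}
Put $B=2q+1$ and $\beta=B^{-(d+1)}$. The digit of $e\in\R$ in position $a\in\mathbb{Z}$ is $\lfloor B^ae\rfloor \bmod B$. For a vertex $v$ of color $i$ and $m\in\mathbb{Z}$, set $\Delta_{v,m}(e)=B^3$ if the digits of $e$ in the three positions $(d+1)m'+i$, $|m'-m|\le1$, all equal $2v$. Set $\Delta_{v,m}(e)=0$ otherwise. For a small $\theta>0$, to be fixed below, define $\varrho_{v,0}=1$ and
\[
\varrho_{v,\tau}=\sum_m\bigl(1-|m-\log_\beta(\theta\tau)|\bigr)_+\Delta_{v,m}\quad(\tau>0),\qquad
\varrho_x=\prod_v\varrho_{v,x_v},\qquad \psi_x(e)=\int_0^e\varrho_x .
\]
These formulas make sense for every weight vector with at most one nonzero weight of each color, and $0\le\varrho_x\le B^{3(d+1)}$.

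Let $P$ be the product of the factors whose colors differ from that of $v$. It depends on other digits than $\Delta_{v,m}$. Hence $(\Delta_{v,m}-1)P$ has integral zero over each interval of the grid $\beta^{m-2}\mathbb{Z}$, and $|\int_0^e(\Delta_{v,m}-1)P|\lesssim\beta^m$. In $\varrho_{v,\tau}$ at most two terms are nonzero. They have $\beta^m\asymp\theta\tau$, and their coefficients sum to one and have derivatives $O(1/\tau)$. So $\int_0^e(\varrho_{v,\tau}-1)P$ is $O(\theta\tau)$ and is $O(\theta)$-Lipschitz in $\tau$. Changing one weight at a time, from $x$ to $0$, or from $x$ to $\min(x,y)$ and then to $y$, gives
\begin{equation}\label{eq:psi}
|\psi_x(e)-e|\le C\theta,\qquad |\psi_x(e)-\psi_y(e)|\le C\theta\|x-y\| .
\end{equation}

Define $E=(E_1,\dots,E_d)$ on $\M$ by the equations
\begin{equation}\label{eq:E}
\psi_x(E_i(x))+E_i(x)/\Lambda=t_i(x),\qquad i=1,\dots,d .
\end{equation}
The left side increases in $E_i$ with slope between $1/\Lambda$ and $C$. By \eqref{eq:psi}, $E$ is bounded and $C\Lambda$-Lipschitz, and
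\begin{equation}\label{eq:back}
\|t(x)-t(y)\|\le C|E(x)-E(y)|+C\theta\|x-y\| .
\end{equation}
So far the constants do not depend on $\theta$. We now fix $\theta$ small compared with their reciprocals. Call the index $i$ \emph{erased} at $x$ if $\varrho_x(E_i(x))=0$. Let $G$ be the set of points at which fewer than $d/2$ indices are erased.

\paragraph{Separation}
Let $\ell$ be the largest of the minima in \eqref{eq:l1}, or $0$ if there are none. If $\ell\le\|t(x)-t(y)\|$, then \eqref{eq:l1} and \eqref{eq:back} give $\|x-y\|\lesssim|E(x)-E(y)|$. This case includes all pairs in a common simplex, whether or not they lie in $G$.

Otherwise $\|x-y\|\lesssim\ell$, and there are vertices $v\ne w$ of the same color with $x_v,y_w\in[\ell,2\ell]$. If $x,y\in G$, some index $i$ is erased at neither point. Then $\Delta_{v,m}(E_i(x))\neq0$ and $\Delta_{w,m'}(E_i(y))\neq0$ for some $m,m'$ with $|m-m'|\le2$ and $\beta^m\asymp\ell$. The two triples of positions overlap. So in some position $a$ with $B^{-a}\asymp\ell$, the digits of $E_i(x)$ and $E_i(y)$ are $2v$ and $2w$. Since $2v-2w\not\equiv0,\pm1\pmod B$, we get $|E_i(x)-E_i(y)|\ge B^{-a}\gtrsim\|x-y\|$.

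\paragraph{Measure}
Use $t_1,\dots,t_d$ as coordinates on an open $d$-simplex. There $E$ is bi-Lipschitz, and $\psi_x(e)$ is smooth outside a locally finite family of hyperplanes $\{x_v=\mathrm{const}\}$ and $\{e=\mathrm{const}\}$. So we may differentiate \eqref{eq:E} almost everywhere:
\[
\operatorname{diag}\bigl(\varrho_x(E_i(x))+1/\Lambda\bigr)\,DE(x)=I+O(\theta).
\]
Hence $|\det DE|\gtrsim\Lambda^{d/2}$ almost everywhere outside $G$. On the simplex, $E$ is injective and has bounded image. The area formula now gives $\mu(\M\setminus G)\lesssim\Lambda^{-d/2}$. We replace $G$ by its closure, which preserves all the estimates.

\paragraph{The disc}
Take a small ball inside a $d$-simplex which avoids the hyperplanes $\{x_v=\mathrm{const}\}$ above. For $x$ in this ball, $\varrho_x$ is constant on the intervals of one fixed grid, with values smooth in $x$. For a grid point $e$, the set $\{x:t_i(x)=\psi_x(e)\}$ is a hypersurface or empty, by \eqref{eq:psi}. Choose $x^*$ outside these sets. Near $x^*$, and for all large $\Lambda\le\infty$, each equation \eqref{eq:E} is solved inside a fixed grid interval on which $\varrho_x\ge c$. So on a fixed neighborhood of $x^*$ no index is erased, and $E$ converges smoothly to an embedding $E_0$ as $\Lambda\to\infty$. Composing $E$ with a diffeomorphism of $\R^d$ that tends to the identity in $C^1$, we arrange $E=E_0$ on a smaller neighborhood. A fixed translation and dilation of $\R^d$ complete the proof.
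\end{proof}

\begin{theorem}[Quantitative Universality for Cycle Models]\label{thm:upper}
For any $\M$ and $\N$ and every $\delta\in(0,1)$ there is a $(0,\delta)$-model with constant $L\le C\delta^{-1/d}$. It can be chosen to extend any given diffeomorphism $\kappa$ between smoothly embedded closed $d$-discs in $\M$ and $\N$, with $C$ then depending on $\kappa$.
\end{theorem}
\begin{proof}
Let $\lambda>0$ be small and put $\Lambda=\lambda^{-2}$. Take $D,G,E$ for $\M$ and $D',G',E'$ for $\N$ from Lemma~\ref{lem:code}. Let $R\ge2$ be a constant bounding $|E|$ and $|E'|$.

We turn the latent space inside out. Let $\chi$ be the decreasing piecewise linear involution of $[\lambda/2,R]$ which equals $1-r$ on $[\lambda,1-\lambda]$ and exchanges $[\lambda/2,\lambda]$ and $[1-\lambda,R]$ affinely. Then $J(e)=\chi(|e|)\,e/|e|$ is an involution of the shell $S=\{\lambda/2\le|e|\le R\}$. It is $C/\lambda$-Lipschitz on $S$ and $C\lambda$-Lipschitz on $\{1\le|e|\le R\}$. Put
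\[
Q=E(G)\cap J\bigl(E'(G')\cap S\bigr),\qquad \M_\delta=E^{-1}(Q),\qquad \N_\delta=E'^{-1}(JQ).
\]
These sets are compact, and $f=E'^{-1}\circ J\circ E$ is a bijection $\M_\delta\to\N_\delta$ with inverse $g=E^{-1}\circ J\circ E'$. The construction is symmetric, so it suffices to consider $f$.

If $x\in G$ and $|E(x)|\ge\lambda$, then $|JE(x)|\le1$. Hence $JE(x)\in E'(D')$ and $x\in\M_\delta$. Since $E$ is injective, all other points of $G$ lie in $E_0^{-1}\{|e|<\lambda\}$. Therefore
\[
\mu(\M\setminus\M_\delta)\lesssim\Lambda^{-d/2}+\lambda^d\asymp\lambda^d .
\]

Next take $x,y\in\M_\delta$, and recall that $E'^{-1}$ is $C$-Lipschitz. If both points lie in $D$, where $E=E_0$, then $|f(x)-f(y)|\lesssim|x-y|/\lambda$. If both have $|E|\ge1$, then $|f(x)-f(y)|\lesssim\lambda\Lambda|x-y|=|x-y|/\lambda$. In the remaining case one point has $|E|<1$ and the other lies outside $D$, so $|x-y|\ge c$ and the same bound is trivial. Taking $\lambda=c\delta^{1/d}$ proves the first claim.

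On a small disc in $E_0^{-1}\{1/4<|e|<3/4\}$, the map $f$ is a smooth embedding independent of $\lambda$. Let $\Phi$ be a diffeomorphism of $\M$ taking the domain of $\kappa$ onto this disc. After reflecting $E'$ if necessary, $f\circ\Phi$ and $\kappa$ are equally oriented. By the disc theorem there is a fixed diffeomorphism $\Phi'$ of $\N$ such that $\Phi'\circ f\circ\Phi$ extends $\kappa$.
\end{proof}

The discs may carry, say, $99\%$ of each dataset. So the translation can be prescribed on the bulk of the data without changing the exponent.

\section{Rigidity of cycle models}\label{sec:rigid}
We now show that Theorem~\ref{thm:upper} is optimal for each individual pair of different homotopy types. The main tool says that a skeleton can be moved off a small exceptional set.

\begin{lemma}\label{lem:skel}
There is $c_0>0$ with the following property. Let $\varphi:\M\to\R$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and suppose that $\mu\{\varphi>\eta\}\le c_0\Lambda^{-j}$. Then some map $\iota:\M^{(j)}\to\M$ homotopic to the inclusion satisfies $\varphi\circ\iota\le2\eta$.
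\end{lemma}
\begin{proof}
Put $\iota(x)=\pi_\M(x+a)$, where $a$ is uniformly distributed in the ball of radius $r_0$ in $\R^n$. For each $x$, the law of $\iota(x)$ is at most $C\mu$. The skeleton has an $\eta/(2\Lambda)$-net with $\lesssim\Lambda^j$ points. If $c_0$ is small, the union bound gives an $a$ for which $\varphi\circ\iota\le\eta$ on the net. It remains to note that $\varphi\circ\iota$ is $2\Lambda$-Lipschitz.
\end{proof}

\begin{theorem}[Rigidity of Cycle Models]\label{thm:rigid}
There is $c>0$ with the following property. Suppose that an $(\eps,\delta)$-model with constant $L$ has $\eps\le c/L$ and $\delta\le cL^{-d}$. Then $\M$ and $\N$ have isomorphic fundamental groups and equal Betti numbers. If $\eps=0$, they are homotopy equivalent.
\end{theorem}
\begin{proof}
Every point of $\M$ is within $C\delta^{1/d}$ of $\M_\delta$. So $\dist(f(x),\N)\le\eps+CL\delta^{1/d}\le r_0$ on all of $\M$, and similarly for $g$. We obtain $2L$-Lipschitz maps $F=\pi_\N\circ f:\M\to\N$ and $H=\pi_\M\circ g:\N\to\M$.

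The function $\varphi=|HF-\id|$ is $5L^2$-Lipschitz, and on $\M_\delta$ it is at most $2(L+1)\eps\le\eta$. Put $j=\lfloor d/2\rfloor$. Since $\delta\le cL^{-2j}$, Lemma~\ref{lem:skel} gives $\iota$ with $HF\iota\simeq\iota$. Thus
\begin{equation}\label{eq:half}
HF|_{\M^{(j)}}\ \text{is homotopic to the inclusion.}
\end{equation}
The same holds for $FH$. Hence $F$ induces isomorphisms on $\pi_1$ and on homology in degrees at most $j$. By Poincar\'e duality, all Betti numbers agree.

Now let $\eps=0$. The set $F(\M\setminus\M_\delta)$ has measure $\lesssim L^d\delta\le c$. The points of $\N_\delta$ outside this set therefore have positive total measure, and each has exactly one preimage. By the area formula, for almost all of them $F$ has an invertible derivative at the preimage. Since $F$ is an isomorphism on $\pi_1$, its lift $\widetilde F:\widetilde\M\to\widetilde\N$ to the universal covers is proper. It also has such a value, so its degree is $\pm1$. With integer coefficients,
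\begin{equation}\label{eq:cap}
\widetilde F_*\bigl(\widetilde F^*\omega\frown[\widetilde\M]\bigr)=\pm\,\omega\frown[\widetilde\N]\qquad\text{for all }\omega\in H^*_c(\widetilde\N).
\end{equation}
By duality, $\widetilde F_*$ is surjective in every degree.

Lifting the homotopy in \eqref{eq:half} gives a lift $\widetilde H$ such that $\widetilde H\widetilde F$ is properly homotopic to the inclusion on the $j$-skeleton. In degrees at most $j$, this inclusion is surjective on homology and injective on compactly supported cohomology. So $\widetilde H_*\widetilde F_*=\id$ and $\widetilde F^*\widetilde H^*=\id$ in these degrees. The first identity shows that $\widetilde F_*$ is injective in degrees $i\le j$. If $i>j$, then $d-i\le j$. By the second identity and duality, every class in $H_i(\widetilde\M)$ then has the form $\widetilde F^*\omega\frown[\widetilde\M]$, and injectivity follows from \eqref{eq:cap}. Thus $\widetilde F$ is a homology isomorphism of simply connected spaces. By Whitehead's theorem, $F$ is a homotopy equivalence.
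\end{proof}

\begin{corollary}[Universal Law for Cycle Models]
Let $L(\delta)$ be the infimum of those $L$ for which $(\eps,\delta)$-models of neural networks with constant $L$ exist for every $\eps>0$. If $\M$ and $\N$ are not homotopy equivalent, then
\[
L(\delta)\asymp\delta^{-1/d}.
\]
If they differ in the fundamental group or in a Betti number, the optimal constant has this order for each individual $\eps\in(0,\delta^{1/d}]$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Section~\ref{sec:nets}. As $\eps\to0$, a subsequence of the maps converges locally uniformly, and the sets $\M_\delta,\N_\delta$ converge in the Hausdorff distance. Measure is upper semicontinuous under this convergence, so the limit is a $(0,\delta)$-model. Both lower bounds now follow from Theorem~\ref{thm:rigid}.
\end{proof}

\section{Distribution matching cycle models}\label{sec:dist}
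The model of Theorem~\ref{thm:upper} sends a fixed amount of mass into a tiny ball, which a discriminator would detect. When this is forbidden, the exponents \eqref{eq:alpha} appear. Note that $2j\le\alpha_j<2j+1$ for $1\le j\le d/2$. In this section $k=d-j$.

We start with the lower bound. Its hypotheses are weaker than distribution matching, so that it also applies to the training objective.

\begin{lemma}\label{lem:lower}
Let $1\le j\le d/2$ and $b_j(\M)>b_j(\N)$. Suppose that $f,g$ are $L$-Lipschitz, that $\mu\{|g\circ f-\id|>\eta\}\le\delta$, and that for all closed $A\subset\R^n$,
\begin{equation}\label{eq:weak}
\mu(f^{-1}A)\le2\nu([A]_{\eta/L})+\delta,\qquad \nu(g^{-1}A)\le2\mu([A]_{\eta/L})+\delta .
\end{equation}
Then $\delta\gtrsim L^{-\alpha_j}$.
\end{lemma}
\begin{proof}
Suppose that $\delta\le cL^{-\alpha_j}$ with $c$ small. We will find a nonzero cohomology class of $\M$ whose pullback vanishes outside a small set $Y\subset\N$. Then we will find a skeleton of $\M$ whose image avoids $Y$.

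Take $T_h$ with $h\asymp1/L$ and with simplices of diameter at most $r_0/(2L)$. Call a closed $d$-simplex \emph{bad} if its image under $g$ is not contained in $[\M]_{r_0}$. This image is then at distance at least $r_0/2$ from $\M$. By \eqref{eq:weak}, the bad simplices have total measure at most $\delta$. Their number is
\[
Z\lesssim\delta L^d\le cL^{d-\alpha_j}=cL^{(k-1)(k-j)/k}.
\]

Let $(\omega_i)$ be a basis of $H^j(\M;\mathbb{F}_p)$. On the union of the $d$-simplices that are not bad, represent $(\pi_\M g)^*\omega_i$ by a simplicial cocycle. Extend it by zero to a cochain $z_i$ on $\N$. The coboundary of $z_i$ is supported on faces of bad simplices. If $k>j$, Theorem~\ref{thm:iso} gives a cochain $y_i$, nonzero on $\lesssim Z^{k/(k-1)}\lesssim cL^{k-j}$ simplices, such that $z_i-y_i$ is a cocycle. If $k=j$, then $Z<1$, so $Z=0$ and we take $y_i=0$.

Let $Y$ be the union of the $d$-simplices that are bad or have a face on which some $y_i$ is nonzero. Let $\N_1$ be the union of the other closed $d$-simplices. Then
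\begin{equation}\label{eq:Y}
\nu([Y]_{2/L})\lesssim cL^{k-j}L^{-d}=cL^{-2j}.
\end{equation}
Since $b_j(\M)>b_j(\N)$, a nontrivial linear combination of the cocycles $z_i-y_i$ is a coboundary. Restricting it to $\N_1$, we find a class $\omega\ne0$ in $H^j(\M;\mathbb{F}_p)$ with $(\pi_\M g)^*\omega=0$ on $\N_1$.

Consider the $2L^2$-Lipschitz function
\[
\varphi(x)=\max\Bigl\{|g(f(x))-x|,\ \tfrac L2\dist(f(x),\N),\ 1-L\dist(f(x),Y)\Bigr\},
\]
where the last entry is omitted if $Y$ is empty. By \eqref{eq:weak} and \eqref{eq:Y},
\[
\mu\{\varphi>\eta\}\le3\delta+2\nu([Y]_{2/L})\lesssim cL^{-2j}.
\]
Lemma~\ref{lem:skel} gives $\iota:\M^{(j)}\to\M$ with $\varphi\circ\iota\le2\eta$. The map $f\iota$ stays within $4\eta/L$ of $\N$ and at distance at least $(1-2\eta)/L$ from $Y$. So $F=\pi_\N f\iota$ takes values in $\N_1$. Moreover $|gF-\iota|\le6\eta$, hence $|\pi_\M gF-\iota|\le r_0$ and $\pi_\M gF\simeq\iota$. Therefore $\iota^*\omega=F^*(\pi_\M g)^*\omega=0$. This is impossible, because restriction to the $j$-skeleton is injective on $H^j$.
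\end{proof}

The proof suggests what an optimal model should look like. The isoperimetric inequality is sharp for a round sphere, so the bad set should be a thin tube around one small $(k-1)$-sphere. The images of the $j$-cycles should all pass through the disc that it bounds, and be stretched there as much as possible.

\begin{lemma}\label{lem:model}
Let $1\le j\le d/2$. For all large $L$ there is a $CL$-bi-Lipschitz bijection $g$ from a compact subset of $S^d$ to a compact subset of $S^j\times S^k$ which preserves normalized volume, and both complements have measure $\lesssim L^{-\alpha_j}$. On some fixed ball, $g$ converges smoothly to an embedding as $L\to\infty$.
\end{lemma}
\begin{proof}
Put $b=L^{-j/k}$, so that $b\ge1/L$.

\paragraph{Coordinates on the sphere}
Write points of $S^d\subset\R^{j+1}\times\R^k$ as $(X,r\zeta)$, where $\zeta\in S^{k-1}$ and $(X,r)$ lies in the hemisphere $S^{j+1}_+=\{r\ge0\}$. The metric is that of the hemisphere plus $r^2d\zeta^2$. Consider the geodesic $\gamma(q)=(e_1\cos q,\sin q)$, $0\le q\le\pi$, and set
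\[
q_-(s)=\frac b2(1-s)\Bigl(1+\frac b{b+s}\Bigr),\qquad q_+(s)=b+(\pi-b)s,\qquad 0\le s\le1 .
\]
We have
\[
m(s):=-q_-'(s)=\frac b2+\frac{b^2(1+b)}{2(b+s)^2}\asymp b+\frac{b^2}{(b+s)^2}.
\]
The geodesic balls $B_s$ with diameters $\gamma([q_-,q_+])$ grow from the point $\gamma(b)$ to the whole hemisphere. The center of $B_s$ is $\gamma(o)$ with $o=(q_++q_-)/2$, and its radius is $R=(q_+-q_-)/2\asymp s$. Parametrize $\partial B_s$ by
\[
\cos R\,\gamma(o)+\sin R\,\bigl(-\cos t\,\gamma'(o)+\sin t\,\xi\bigr),\qquad t\in[0,\pi],\quad\xi\in S^{j-1},
\]
with $\xi$ orthogonal to the plane of $\gamma$. Thus $(t,\xi)$ are polar coordinates on $S^j$. Differentiating, the velocity $\partial_s$ has tangential component $o'\cos R\sin t=O(t)$ in the $t$-direction, and normal component $a=R'-o'\cos t$. Explicitly,
\begin{align*}
a&=m\cos^2\tfrac t2+(\pi-b)\sin^2\tfrac t2\asymp m+t^2,\\
r&=\sin q_-\cos^2\tfrac t2+\sin q_+\sin^2\tfrac t2\asymp(1-s)(b+st^2).
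\end{align*}
The volume element of $S^d$ is $a\,r^{k-1}\sin^jR\,ds$ times those of $S^j$ and $S^{k-1}$.

\paragraph{The map}
The marginal density of $s$ is $\asymp s^j(b+s)^{k-1}(1-s)^{k-1}$. Given $s$, the conditional density on $S^j$ is
\begin{equation}\label{eq:W}
W(s,t)\asymp(m+t^2)\Bigl(\frac{b+st^2}{b+s}\Bigr)^{k-1}.
\end{equation}
In particular $b^k\lesssim W\lesssim1$, so $w=W^{1/j}$ satisfies $1/L\lesssim w\lesssim1$. The functions $m$ and $\sin q_\pm/(1-s)$ have logarithmic derivatives $O(1/s)$. Hence $|\partial_sW|\lesssim W/s$.

Let $v(s)$ be the radius of the polar cap in $S^k$ whose normalized volume is the marginal probability of $[0,s]$. Let $u(s,t)$ be the radius of the polar cap in $S^j$ whose normalized volume is the conditional probability of $[0,t]$. In polar coordinates on the two factors, define
\[
g(s,t,\xi,\zeta)=\bigl((u(s,t),\xi),\,(v(s),\zeta)\bigr).
\]
This is a volume preserving homeomorphism from $\{s>0\}$ to $\{v>0\}$. Near $(s,t)=(1/2,\pi/2)$ all the formulas depend smoothly on $b$ up to $b=0$, if we compute $v$ from the probability of $[s,1]$. This gives the last claim of the lemma.

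Integrating the marginal density from either end gives
\begin{equation}\label{eq:v}
v^k\asymp s^{j+1}(b+s)^{k-1},\qquad \sin v\asymp(1-s)v,\qquad v'\asymp v/s .
\end{equation}
The right side of \eqref{eq:W} increases in $t$ and changes by a bounded factor when $t$ doubles. So $u\asymp tw$, and $\pi-u\asymp\pi-t$. Differentiating the definition of $u$, we see that $\sin^{j-1}u\,\partial_tu\asymp W\sin^{j-1}t$. Likewise, $\sin^{j-1}u\,\partial_su$ is a constant multiple of the integral of $\partial_sW$ over the cap of radius $t$, which is minus its integral over the complement. This integral is $O(\sin^ju/s)$. Thus
\begin{equation}\label{eq:u}
\frac{\sin u}{\sin t}\asymp w,\qquad \partial_tu\asymp w,\qquad |\partial_su|\lesssim\frac{tw}s .
\end{equation}

We restrict $g$ to $\{s\ge s_0\}$, where $s_0=1/(100L)$. The discarded measure is
\[
\asymp v(s_0)^k\asymp L^{-(j+1)}b^{k-1}=L^{-\alpha_j}.
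\]

\paragraph{Derivatives}
By \eqref{eq:v} and \eqref{eq:u}, $Dg$ multiplies lengths in the $\xi$-directions by $\asymp w/s$, and in the $\zeta$-directions by $\asymp v/(b+st^2)$. On the remaining plane use the unit $t$-direction and the unit normal to $\partial B_s$, and in the target use $\partial_u,\partial_v$. There
\[
Dg=\begin{pmatrix}A_1&A_2\\0&A_3\end{pmatrix},\qquad
A_1\asymp\frac ws,\qquad |A_2|\lesssim\frac{tw}{sa},\qquad A_3\asymp\frac v{sa}.
\]
Since $a,t,w\lesssim1$, it follows that
\[
\|Dg\|\lesssim\frac1s+\frac1b+\frac t{sa}+\frac v{sa},\qquad
\|(Dg)^{-1}\|\lesssim\frac sw+\frac{b+s}v .
\]
We claim that every term is $\lesssim L$. This is clear for $1/s$, $1/b$ and $s/w$. Next, $t/a\lesssim m^{-1/2}\lesssim(b+s)/b$, so $t/(sa)\lesssim1/s+1/b$. If $s\le b$, then $a\asymp1$ and $v/(sa)\lesssim1/s$. If $s\ge b$, then $v\lesssim s$ and $a\gtrsim b$, so $v/(sa)\lesssim1/b$. Finally,
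\[
\Bigl(\frac{b+s}v\Bigr)^k\asymp\frac{b+s}{s^{j+1}}\lesssim bL^{j+1}+L^j\lesssim L^k,
\]
because either $k\ge j+1$, or $k=j$ and $b=1/L$. The coordinates degenerate only on proper submanifolds, across which $g$ and $g^{-1}$ are continuous. So both maps increase the lengths of paths by a factor at most $CL$.

\paragraph{From paths to distances}
The set removed from $S^d$ is a round tube of radius at most $b/10$ around a sphere of radius about $b$ and codimension $j+1\ge2$. Two points outside it can be joined outside it by a path at most $C$ times longer than their distance. The set removed from $S^j\times S^k$ is the product of $S^j$ with a small cap, and it has the same property if $k\ge2$. If $k=1$, then $j=1$ and this set is a strip of width $\asymp L^{-2}$. The map $g^{-1}$ sends both of its boundary circles into one ball of radius $C/L$, so crossing the strip also costs a factor at most $CL$. Thus $g$ is $CL$-bi-Lipschitz.
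\end{proof}

We can now state the main result on distribution matching. With optimal discriminators, and up to normalization, the CycleGAN objective is
\[
\mathcal{L}(f,g)=\mathrm{JS}(f_*\mu,\nu)+\mathrm{JS}(g_*\nu,\mu)+\int|g\circ f-\id|\,d\mu+\int|f\circ g-\id|\,d\nu ,
\]
where $\mathrm{JS}$ is the Jensen--Shannon divergence. Let $\mathcal{L}^*(L)$ be its infimum over all pairs of $L$-Lipschitz maps. We say that $\M$ and $\N$ \emph{differ by handles} if each is diffeomorphic to a connected sum of the same manifold $\mathcal{X}$ with finitely many products $S^i\times S^{d-i}$, $1\le i\le d/2$. Here $\mathcal{X}$ is arbitrary. Any two orientable surfaces differ by handles.

\begin{theorem}[Topological Law for Distribution Matching]\label{thm:dist}
Suppose that the Betti numbers of $\M$ and $\N$ are not all equal, and let $j$ be the lowest degree in which they differ.
\begin{itemize}
\item We have $\mathcal{L}^*(L)\gtrsim L^{-\alpha_j}$. Every distribution matching $(\eps,\delta)$-model with constant $L$ and $\eps\le\eta/L$ has $\delta\gtrsim L^{-\alpha_j}$.
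\item If $\M$ and $\N$ differ by handles, both bounds are attained. Namely,
\[
\mathcal{L}^*(L)\asymp L^{-\left(2j+1-\frac j{d-j}\right)},
\]
and for all $\eps,\delta\in(0,1)$ there is a distribution matching $(\eps,\delta)$-model of neural networks with constant $L\lesssim\delta^{-1/\alpha_j}$.
\end{itemize}
\end{theorem}
\begin{proof}
By connectedness and duality, $1\le j\le d/2$. By symmetry we may assume $b_j(\M)>b_j(\N)$. The lower bound for models is then immediate from Lemma~\ref{lem:lower}.

The divergence $\mathrm{JS}(P,Q)$ is comparable to $\int(\sqrt{dP}-\sqrt{dQ})^2$, with absolute constants \citep{topsoe}. By the triangle inequality in $L^2$, this gives $P(A)\le2Q(A)+C\,\mathrm{JS}(P,Q)$. Together with Markov's inequality, it shows that any pair $f,g$ satisfies the hypotheses of Lemma~\ref{lem:lower} with $\delta=C\mathcal{L}(f,g)$. This proves the first part.

For the second part, absorb into $\mathcal{X}$ the handles common to $\M$ and $\N$. Each type of handle now occurs on at most one side, so all remaining handles have $i\ge j$. Pair each of them with a summand $S^d$ on the other side, using Lemma~\ref{lem:model}. Pair $\mathcal{X}$ with itself by the identity. Since $\alpha_i\ge\alpha_j$, the total discarded volume is $\lesssim L^{-\alpha_j}$.

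Each of these maps converges smoothly on a ball. Composing it with a diffeomorphism of $S^d$ that tends smoothly to the identity, we make it independent of $L$ on a smaller ball. It then preserves volume forms that depend on $L$ but converge smoothly. Form the connected sums inside these balls, using the same necks, with the same volume forms, on both sides. Extend the maps by the identity on the necks. Products of spheres admit orientation reversing diffeomorphisms, so the resulting manifolds are diffeomorphic to $\M$ and $\N$ whichever orientations are used.

The two manifolds have equal total volume, and their volume forms converge as $L\to\infty$. After normalization, Moser's theorem identifies them with $(\M,\mu)$ and $(\N,\nu)$ by uniformly bi-Lipschitz diffeomorphisms. We obtain a measure preserving $CL$-bi-Lipschitz bijection $\M_\delta\to\N_\delta$ with $\delta\lesssim L^{-\alpha_j}$.

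Extend this bijection and its inverse by Kirszbraun's theorem, and clip the values to $I_n$. The result is a distribution matching $(0,\delta)$-model. Both pushforward measures are within $\delta$ of their targets in total variation, and the cycle errors are bounded and vanish on $\M_\delta$ and $\N_\delta$. Hence $\mathcal{L}(f,g)\lesssim\delta$. Rescaling $L$ by a constant gives the bound on $\mathcal{L}^*$, and Section~\ref{sec:nets} gives the networks.
\end{proof}

\section{Conclusion and future work}
We have found the Lipschitz cost of universality for cycle models. For matching manifolds, the optimal error is of order $L^{-d}$ for every pair of different homotopy types. For matching distributions, holes of low dimension are the expensive ones: a single extra generator of the first homology limits the decay to $L^{-3+1/(d-1)}$, however large $d$ is.

Several questions remain open. The lower bound of Theorem~\ref{thm:dist} holds for all pairs with different Betti numbers, but we have matched it only for manifolds that differ by handles. For other pairs, further invariants such as characteristic classes may slow the decay. We also do not know the exponent for manifolds that are homotopy equivalent but not homeomorphic, or for the Wasserstein version of the objective. Finally, our upper bounds control the Lipschitz constants of the networks and not their widths.

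\end{document}
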